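# A One-Induction Proof of Haussler's Sphere Packing Bound

Claude

*Autonomous unpublished manuscript*

*Abstract.* Haussler proved that a subset of the Boolean $n$-cube with Vapnik–Chervonenkis dimension $d$ and minimum Hamming distance at least $k$ has at most $e(d+1)\bigl(2e(n+1)/(k+2d+2)\bigr)^d$ elements. We give a simpler, self-contained proof with the same constants. One inequality, proved by one short induction, replaces Sauer's lemma, the edge bound for the one-inclusion graph, and the weighted form of that bound.

## 1. STATEMENT OF RESULTS

Let $I$ be a finite set of indices and let $V\subseteq\{0,1\}^I$. For $S\subseteq I$, write $\mathbf v_{|S}$ for the restriction of a vector $\mathbf v$ to $S$, and put
$$V_{|S}=\{\mathbf v_{|S}:\mathbf v\in V\}.$$
The set $S$ is *shattered* by $V$ if $V_{|S}=\{0,1\}^S$. The largest size of a shattered set is the *Vapnik–Chervonenkis dimension* of $V$ [VC71], or simply its *dimension*. The empty set of vectors shatters nothing and has dimension $-1$. Dimension cannot increase on passing to a subset or a restriction.

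Now take $I=\{1,\dots,n\}$. Call a set of vectors *$\varepsilon$-separated* if any two of its members differ in at least $\varepsilon n$ places, and let $\mathcal M(\varepsilon,V)$ be the maximum size of an $\varepsilon$-separated subset of $V$. Our subject is the main theorem of [Hau95].

**THEOREM 1 (Haussler).** *Let $V\subseteq\{0,1\}^n$ have dimension $d\ge0$, and let $\varepsilon=k/n$, where $k\in\{1,\dots,n\}$. Then*
$$\mathcal M(\varepsilon,V)\le e(d+1)\left(\frac{2e(n+1)}{k+2d+2}\right)^d\le e(d+1)\left(\frac{2e}{\varepsilon}\right)^d.$$

This theorem removed a factor $(\log(1/\varepsilon))^d$ from a bound obtained by Dudley's method [Dud78]. Its proof was simplified by Chazelle [Cha92] (see [Mat99, Section 5.3]), and recast in terms of a learning algorithm by Kupavskii and Zhivotovskiy [KZ20]. The shortest version we know is in [ZRL26, Lemmas 8 and 9], where the bound is stated as $2(4e/\varepsilon)^d$. A different method of Hanneke and Shaeiri [HS26, Proposition 19] gives the exponent $3d$ instead of $d$.

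Each of these proofs with exponent $d$ rests on three facts about a set $V$ of dimension $d$.

1. Its size is at most $\sum_{i\le d}\binom ni$. This is Sauer's lemma [Sau72].
2. Its *one-inclusion graph*, which joins vectors at Hamming distance one, has at most $d|V|$ edges [HLW94].
3. The edge bound persists when the vectors are weighted. This is deduced from the second fact by orienting the graph, by removing vertices of low degree, or by summing over level sets.

We use one fact instead of these three. *If each bit of a random vector from a set of dimension $d$ is revealed independently with probability $p$, then the whole vector can be guessed with probability at least $p^d$.* This is Lemma 1 below. Its proof is about as long as the usual inductive proof of Sauer's lemma alone. It involves no graph, and the weights need no separate treatment.

What we retain from Haussler's proof is the plan of grouping the vectors by their values on a random sample and counting pairs within each group. The relation between the two arguments is described further in Section 3.

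## 2. PROOFS OF THE RESULTS

A *$p$-random* subset of a finite set contains each element independently with probability $p$. For a weight function $w:\{0,1\}^I\to[0,\infty)$ and a set $S\subseteq I$, define
$$\|w\|=\sum_{\mathbf x}w(\mathbf x),\qquad g_S(w)=\sum_{\mathbf y\in\{0,1\}^S}\max\{w(\mathbf x):\mathbf x_{|S}=\mathbf y\}.$$
When $w$ is a probability distribution, $g_S(w)$ is the chance that the best guess of $\mathbf x$ from $\mathbf x_{|S}$ is correct.

**LEMMA 1.** *Suppose that the support of $w$ has dimension at most $d$, and let $S$ be a $p$-random subset of $I$, where $0<p\le1$. Then*
$$\mathbf E\,g_S(w)\ge p^d\|w\|.$$

The counterpart of this lemma for $\{0,1\}$-valued weights and samples of fixed size appears in Wu [Wu26, Lemma 3], where it is derived from the edge bound. The proof below adapts the classical induction for Sauer's lemma, with maximum and minimum in place of union and intersection.

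*Proof.* We use induction on $|I|$. The case $w=0$ is trivial, so assume $w\neq0$, and hence $d\ge0$. If $I$ is empty, then $g_S(w)=\|w\|$ and we are done.

Otherwise fix $i\in I$. Let $w_0,w_1$ be the functions on $\{0,1\}^{I\setminus\{i\}}$ obtained from $w$ by setting the $i$th bit to $0$ and to $1$, and put
$$a=\max(w_0,w_1),\qquad b=\min(w_0,w_1).$$
The support of $a$ is a restriction of the support of $w$, so it has dimension at most $d$. If the support of $b$ shatters $J$, then the support of $w$ shatters $J\cup\{i\}$. Thus the support of $b$ has dimension at most $d-1$.

Let $R=S\setminus\{i\}$. If $i\notin S$, then $g_S(w)=g_R(a)$. If $i\in S$, then
$$g_S(w)=g_R(w_0)+g_R(w_1)\ge g_R(a)+g_R(b),$$
because on any set of vectors the larger of $\max w_0$ and $\max w_1$ equals $\max a$, and the smaller is at least $\max b$. Since $R$ is independent of the event $i\in S$, the induction hypothesis gives
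$$\mathbf E\,g_S(w)\ge\mathbf E\,g_R(a)+p\,\mathbf E\,g_R(b)\ge p^d\|a\|+p\cdot p^{d-1}\|b\|=p^d\|w\|.\qquad∎$$

If $w$ is the indicator function of a set $A\subseteq\{0,1\}^I$ of dimension at most $d$, then $g_S(w)\le2^{|S|}$. Since $\mathbf E\,2^{|S|}=(1+p)^{|I|}$, Lemma 1 gives
$$|A|\le p^{-d}(1+p)^{|I|}\qquad(0<p\le1).\tag{1}$$
This will serve in place of Sauer's lemma.

Next we show that a separated set has many restrictions to a small sample. The idea is to guess the values of a vector on a second sample from its values on the first. By Lemma 1 this often succeeds. By separation it cannot succeed so often if the first sample typically leaves many candidates.

**LEMMA 2.** *Let $W\subseteq\{0,1\}^n$ be nonempty and $(k/n)$-separated, with dimension at most $d$. Let $S$ be an $s$-random subset of $\{1,\dots,n\}$, where $s=(2d+2)/(k+2d+2)$. Then*
$$|W|\le(d+1)\,\mathbf E\,|W_{|S}|.$$

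*Proof.* Write $N=|W|$ and $Z=\mathbf E|W_{|S}|$. Let $U$ be a $t$-random subset of $\{1,\dots,n\}$, independent of $S$, where $0<t<1$. Divide $W$ into $|W_{|S}|$ classes according to the values on $S$. For each class $C$, let $m(C)$ be the largest number of members of $C$ that all agree on $U$.

First condition on $T=S\cup U$. Then $S$ is a $p$-random subset of $T$, where
$$p=\frac{s}{s+(1-s)t}=\left(1+\frac{kt}{2d+2}\right)^{-1}.$$
For $\mathbf x\in\{0,1\}^T$, let $w(\mathbf x)$ be the number of $\mathbf v\in W$ with $\mathbf v_{|T}=\mathbf x$. Then $w$ has support $W_{|T}$, and we have $\|w\|=N$ and $g_S(w)=\sum_Cm(C)$. Applying Lemma 1 and averaging over $T$, we get
$$p^dN\le\mathbf E\sum_Cm(C).\tag{2}$$

Now condition on $S$ instead. Two distinct members of $W$ agree on $U$ with probability at most $(1-t)^k$. In a class of size $c\ge2$ with $m=m(C)$, at least $m(m-1)$ of the $c(c-1)$ ordered pairs agree on $U$. Hence
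$$\left(\mathbf E_U\,\frac{m-1}{c-1}\right)^2\le\mathbf E_U\left[\left(\frac{m-1}{c-1}\right)^2\right]\le\mathbf E_U\,\frac{m(m-1)}{c(c-1)}\le(1-t)^k.$$
So every class, including a class of size one, satisfies
$$\mathbf E_U\,m(C)\le1+(1-t)^{k/2}\,(|C|-1).\tag{3}$$

Since $(1-t)^{k/2}\le e^{-kt/2}\le p^{d+1}$, inequalities (2) and (3) give $p^dN\le Z+p^{d+1}(N-Z)$. Rearranging,
$$p^dN\le\frac{1-p^{d+1}}{1-p}\,Z\le(d+1)Z.$$
Finally let $t\to0$, so that $p\to1$. ∎

*Proof of Theorem 1.* Let $W\subseteq V$ be nonempty and $\varepsilon$-separated, and put $\lambda=(k+2d+2)/(2n+2)$. The first bound of the theorem reads
$$|W|\le(d+1)\,e^{d+1}\lambda^{-d}.$$

Suppose that $\lambda\le1$. Apply Lemma 2, and then (1) with $A=W_{|S}$ and $p=\lambda$. Since $\lambda s=(d+1)/(n+1)$, this gives
$$|W|\le(d+1)\lambda^{-d}\,\mathbf E(1+\lambda)^{|S|}=(d+1)\lambda^{-d}(1+\lambda s)^n\le(d+1)\,e^{d+1}\lambda^{-d}.$$

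If $\lambda>1$, then $n<d+k/2$, and a trivial count suffices. The members of $W$ are determined by their first $n-k+1$ bits. Also $d\le n$ gives $\lambda^d\le(1+k/(2d+2))^d\le e^{k/2}$. Therefore
$$|W|\le2^{n-k+1}\le e^{d+1-k/2}\le e^{d+1}\lambda^{-d}.$$

The second bound holds because $(n+1)/(k+2d+2)\le n/k$. ∎

## 3. REMARKS

### 3.1. *Guessing One Bit and Guessing All Bits*

The two sides of Lemma 1 are equal at $p=1$. Comparing their derivatives there gives
$$\sum_{\{\mathbf u,\mathbf v\}}\min\bigl(w(\mathbf u),w(\mathbf v)\bigr)=\sum_{i\in I}\bigl(\|w\|-g_{I\setminus\{i\}}(w)\bigr)\le d\,\|w\|,$$
where the first sum is over pairs at Hamming distance one. This is the weighted edge bound established in the proof of [Hau95, Lemma 3]. It controls the error in guessing a single hidden bit.

Thus Haussler's key inequality is the limiting case $p\to1$ of Lemma 1, which explains why the two proofs reach the same constants. The saving comes from guessing all the hidden bits at once. That statement passes directly through the induction, and for small $p$ it also supplies the counting bound (1).

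The factor $p^d$ is best possible. Take $d$ blocks of $L\ge2$ indices, and let $w$ be the uniform distribution on the vectors with exactly one $1$ in each block. The support has dimension $d$, and
$$\mathbf E\,g_S(w)=\left(\frac{pL+1-p^L}{L}\right)^d\longrightarrow p^d\qquad(L\to\infty).$$

### 3.2. *Two Samples of Equal Density*

The limit $t\to0$ is needed only for the constants. Suppose instead that $S$ and $U$ are both $t$-random, in the spirit of the double sampling of [VC71]. Then $p=1/(2-t)\ge1/2$. In the proof of Lemma 2, lower each positive weight by one, so that $\|w\|=N-|W_{|T}|$ and $g_S(w)=\sum_C(m(C)-1)$. Lemma 1 and (3) now give
$$\mathbf E\,|W_{|T}|\ge\bigl(1-2^de^{-kt/2}\bigr)N.\tag{4}$$

This shows where the logarithm in Dudley's bound is saved. His method separates all pairs by a union bound, which calls for a sample of density of order $(\log N)/k$. By (4), density of order $d/k$ already yields $N/2$ distinct restrictions on average.

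Explicitly, take $t=2(d+1)(\ln2)/k$. If $t<1$, then (4) and (1) with $p=\varepsilon$ give
$$N\le2\varepsilon^{-d}(1+2t\varepsilon)^n\le32\,(16/\varepsilon)^d.$$
If $t\ge1$, the same bound follows by applying (1) to $W$ itself.
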